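# THE PRICE OF OPTIMAL CONDITIONING IN POSITIVE-DEFINITE LIMITED MEMORY SYMMETRIC RANK ONE UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimally scaled memoryless symmetric rank one (SR1) update minimizes both the Dennis–Wolkowicz measure $\sigma$ and the condition number $\kappa$ subject to one secant equation. This paper determines what happens with $m$ secant equations $HY=S$. It is assumed that $S^TY$ is symmetric positive definite and that no nonzero combination of the steps is parallel to its gradient change. The $\sigma$-optimal matrix is again a scaled SR1 matrix. Its condition number exceeds the least possible value $\kappa_*$ by a factor of at most $\max\{2-1/m,\,(m+1)^2/(4m)\}$. As a preconditioner, it multiplies the condition number of any Hessian consistent with the data by at most $m+1$. In contrast, already for $m=2$, there are data on which every $\kappa$-optimal matrix nearly squares that condition number. Finally, for each $\eta\ge1$ we construct a limited memory secant matrix that multiplies it by at most $\eta$ and satisfies $\sqrt{\kappa(H)}\le\sqrt{\kappa_*}+1/\sqrt\eta$. All these constants are best possible for $m\ge2$ in dimension $n>2m$.

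**Key words:** *symmetric rank one update, limited memory method, multiple secant equations, optimal scaling, preconditioning*

**Mathematics Subject Classification:** *65K10, 65F35, 90C06, 90C53*

---

## 1 Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is smooth and $n$ is too large for a full matrix to be stored. A quasi-Newton method takes the steps

$$x_{k+1}=x_k-\lambda_kH_kg_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$, $\lambda_k$ is a steplength and $H_k$ approximates the inverse Hessian. The memoryless SR1 method of Leong and Hassan [11] builds this matrix from the latest step $s$ and gradient change $y$:

$$H=\gamma I+\frac{(s-\gamma y)(s-\gamma y)^T}{y^T(s-\gamma y)},\qquad \gamma=\frac{s^Ts}{s^Ty}\,(1-\sin\theta), \tag{1.3}$$

where $\theta\in(0,\pi/2)$ is the angle between $s$ and $y$.

This scaling goes back to Osborne and Sun [15] and Wolkowicz [17]. It is justified by the two measures

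$$\kappa(A)=\frac{\xi_{\max}(A)}{\xi_{\min}(A)},\qquad \sigma(A)=\frac{\xi_{\max}(A)}{\det(A)^{1/n}},$$

where $\xi_{\max}$ and $\xi_{\min}$ denote the extreme eigenvalues. The first was used to select updates by Davidon [4] and by Oren and Spedicato [14]. The second comes from [5, 17] and serves in [11] as a tractable substitute. The substitution costs nothing: among positive definite matrices with $Hy=s$, the matrix (1.3) minimizes both $\sigma(H^{-1})$ and $\kappa(H)$.

It is natural to ask whether this agreement survives when $m$ pairs are kept, and, if not, which measure should be followed. We collect the pairs in $n\times m$ matrices $S$ and $Y$. A symmetric positive definite solution of $HY=S$ exists only if $S^TY$ is symmetric positive definite, provided that the steps are independent [16]. We work in this setting, which covers quadratic functions and pairs obtained from Hessian–vector products [1]. As in (1.3), we also exclude parallel pairs (Assumption 2.1).

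Let $\kappa_*$ be the least condition number of such a solution, and let $G$ be any positive definite Hessian with $GS=Y$. The number $\kappa(H)$ controls the angle between the search direction and $-g_k$, while $\kappa(HG)$ controls the local rate of (1.2). We prove the following bounds, where $\rho_m=\max\{2-1/m,\,(m+1)^2/(4m)\}$.

| Choice of $H$ | Bound on $\kappa(H)$ | Bound on $\kappa(HG)$ | Theorems |
|---|---|---|---|
| $\sigma$-optimal | $\rho_m\kappa_*$ | $(m+1)\kappa(G)$ | 3.1, 3.4 |
| $\kappa$-optimal | $\kappa_*$ | $\kappa(G)^2$ | 2.4, 3.5 |
| SR1 with a capped scaling, $\eta\ge2$ | $\frac{\eta}{\eta-1}\kappa_*$ | $\eta\,\kappa(G)$ | 4.1 |
| Correction of rank at most $2m$, $\eta\ge1$ | $(\sqrt{\kappa_*}+1/\sqrt\eta)^2$ | $\eta\,\kappa(G)$ | 4.2 |

For $m\ge2$ and $n>2m$, every row is sharp in the sense stated in its theorem. Thus the substitute $\sigma$ is the safer of the two measures, and the last row gives the exact worst-case cost of safety among all secant matrices.

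The closest earlier work is the following. The case $m=1$ of Section 2 is due to Wolkowicz [17]. The compact form of the SR1 matrix is from Byrd, Nocedal and Schnabel [3], and Erway et al. [6] keep it positive definite by means of a small eigenvalue problem. Section 2 uses two classical ideas: Krein's extremal extensions [10] and the convexity argument behind Gustafson's min-max theorem (see [8]). Updates with $\kappa(HG)\le\kappa(G)$ were found by Oren and Luenberger [13] for one pair. For several pairs, this property of a suitably scaled block BFGS update follows from the interlacing results of Gratton, Sartenaer and Tshimanga [7]. That update cannot meet the last row of the table (Remark 4.3). Other optimality criteria for low rank corrections are studied in [2, 9]. To our knowledge, the sharp bounds of Sections 3 and 4 are new.

Section 2 finds the optimal matrices for both measures, and Section 3 compares them. Section 4 determines the trade-off between $\kappa(H)$ and $\kappa(HG)$. Section 5 gives the consequences for the iteration (1.2).

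## 2 Optimal Scaling with Several Secant Equations

All data in this paper are required to satisfy the following assumption.

**Assumption 2.1.**

1. The matrix $S^TY$ is symmetric positive definite.
2. The vectors $Sz$ and $Yz$ are linearly independent for every $z\ne0$.

Let $\mathcal H$ be the set of symmetric positive definite matrices $H$ with $HY=S$. We call $G$ *consistent* if $G^{-1}\in\mathcal H$. The second condition says that the range of $S$ contains no eigenvector of a consistent matrix. It forces $n>m$, and it holds whenever $[S,Y]$ has rank $2m$.

Multiplying $S$ and $Y$ on the right by the same nonsingular matrix does not change $\mathcal H$. We therefore normalize the data so that $S^TY=I$, and put

$$P=Y^TY,\qquad Q=S^TS,\qquad \bar\gamma=1/\xi_{\max}(P).$$

If $\Pi$ is the orthogonal projector onto the null space of $S^T$, then

$$Y^T\Pi Y=P-Q^{-1}\succeq0. \tag{2.1}$$

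For a unit vector $z$, write $p(z)=z^TPz$ and $q(z)=z^TQz$. The angle $\theta(z)$ between $Sz$ and $Yz$ satisfies $\cos^{-2}\theta(z)=p(z)q(z)>1$.

For $0<\gamma<\bar\gamma$, the result of $m$ successive SR1 updates of $\gamma I$ is [3]

$$H(\gamma)=\gamma I+(S-\gamma Y)(I-\gamma P)^{-1}(S-\gamma Y)^T. \tag{2.2}$$

**Lemma 2.2.** *For $0<\gamma<\bar\gamma$, the matrix $H(\gamma)$ belongs to $\mathcal H$. Its smallest eigenvalue is $\gamma$, with multiplicity $n-m$, and its other eigenvalues are those of the pencil $(Q-\gamma I,\ I-\gamma P)$. In particular,*

$$\kappa(H(\gamma))=\max_{\|z\|=1}\frac{q(z)-\gamma}{\gamma\,(1-\gamma p(z))}. \tag{2.3}$$

*Conversely, if $H\in\mathcal H$ and $H\succeq\gamma I$ with $\gamma>0$, then $\gamma<\bar\gamma$ and $H\succeq H(\gamma)$.*

*Proof.* The matrix $U=S-\gamma Y$ has full column rank and $U^TY=I-\gamma P$. Hence $H(\gamma)Y=S$, and the correction in (2.2) is positive semidefinite of rank $m$. Its nonzero eigenvalues are those of the pencil $(U^TU,\ I-\gamma P)$. The description of the spectrum now follows from

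$$U^TU+\gamma(I-\gamma P)=Q-\gamma I. \tag{2.4}$$

For the converse, let $E=H-\gamma I\succeq0$, so that $EY=U$ and $Y^TEY=I-\gamma P$. If $z^TY^TEYz=0$, then $Uz=0$ and hence $z=0$. Therefore $\gamma<\bar\gamma$. The Schur complement inequality $E\succeq EY(Y^TEY)^{-1}Y^TE$ says that $H\succeq H(\gamma)$. □

The converse also shows that $H(\gamma)$ is nondecreasing in $\gamma$.

**Theorem 2.3.** *The unique minimizer of $\sigma(H^{-1})$ over $\mathcal H$ is $H(\gamma_\sigma)$, where $\gamma_\sigma$ is the unique root in $(0,\bar\gamma)$ of*

$$\operatorname{tr}(I-\gamma P)^{-1}-\operatorname{tr}(I-\gamma Q^{-1})^{-1}=m. \tag{2.5}$$

*Moreover, $\gamma_\sigma>\bar\gamma/2$.*

*Proof.* Let $H\in\mathcal H$ and $\gamma=\xi_{\min}(H)$. By Lemma 2.2,

$$\sigma(H^{-1})^n=\frac{\det H}{\gamma^n}\ \ge\ D(\gamma):=\frac{\det(Q-\gamma I)}{\gamma^m\det(I-\gamma P)},$$

with equality only for $H=H(\gamma)$. Let $p_1\ge\dots\ge p_m$ and $r_1\ge\dots\ge r_m$ be the eigenvalues of $P$ and $Q^{-1}$. Then

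$$m+\frac{\gamma D'(\gamma)}{D(\gamma)}=\sum_{i=1}^m\Big(\frac1{1-\gamma p_i}-\frac1{1-\gamma r_i}\Big)=\sum_{i=1}^m\sum_{j\ge1}\gamma^j(p_i^j-r_i^j).$$

By (2.1), $p_i\ge r_i$. A unit eigenvector $z$ of $Q^{-1}$ for $r_1$ gives $1<p(z)q(z)\le p_1/r_1$, so $p_1>r_1$. The sum therefore increases strictly from $0$ to $\infty$ on $(0,\bar\gamma)$, which proves the first statement. If $\gamma\le\bar\gamma/2$, each of its $m$ terms is less than one, so $\gamma$ is not the root. □

For $m=1$, equation (2.5) is quadratic and gives the scaling (1.3). The next result shows that, for any $m$, the $\kappa$-optimal scaling is still given by (1.3), applied to a suitable combination of the pairs.

**Theorem 2.4.** *Let $\theta_*=\theta(z_*)$ be the largest of the angles $\theta(z)$, where $\|z_*\|=1$, and put*

$$\gamma_*=q(z_*)(1-\sin\theta_*),\qquad \hat\gamma_*=q(z_*)(1+\sin\theta_*).$$

*Then $\bar\gamma/2<\gamma_*<\bar\gamma$ and*

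$$\kappa_*:=\min_{H\in\mathcal H}\kappa(H)=\kappa(H(\gamma_*))=\frac{1+\sin\theta_*}{1-\sin\theta_*}.$$

*Every minimizer has extreme eigenvalues $\gamma_*$ and $\hat\gamma_*$.*

*Proof.* Let $(p_*,q_*)$ maximize the product $pq$ on the convex hull of $\{(p(z),q(z)):\|z\|=1\}$. The first order optimality condition is

$$P/p_*+Q/q_*\preceq2I. \tag{2.6}$$

Thus $(p_*,q_*)$ is a convex combination of points $(p(z),q(z))$ with $z$ in the null space of $2I-P/p_*-Q/q_*$. On the unit sphere of this space, the values of $p$ form an interval and determine those of $q$. Hence $(p_*,q_*)$ is attained by a single unit vector. By (2.6) and the arithmetic-geometric mean inequality, every maximizer $z_*$ of the angle attains it.

It follows that $\gamma_*+\hat\gamma_*=2q_*$ and $\gamma_*\hat\gamma_*=q_*/p_*$, so that (2.6) reads

$$Q-\gamma_*I\preceq\hat\gamma_*(I-\gamma_*P).$$

By (2.4) with $\gamma=\gamma_*$, we get $(\hat\gamma_*-\gamma_*)(I-\gamma_*P)\succeq U^TU\succ0$. Hence $\gamma_*<\bar\gamma$, and Lemma 2.2 gives $\kappa(H(\gamma_*))\le\hat\gamma_*/\gamma_*$. Also $\gamma_*=1/(p_*(1+\sin\theta_*))>\bar\gamma/2$.

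For any $H\in\mathcal H$ with $\xi_{\min}(H)=\gamma$, Lemma 2.2 gives

$$\kappa(H)\ge\frac{q_*-\gamma}{\gamma(1-\gamma p_*)}.$$

The right side is the function $D$ of the preceding proof for the single pair $(Sz_*,Yz_*)$. Its unique minimizer is $\gamma_*$, and its value there is $\hat\gamma_*/\gamma_*$. □

Both scalings can be computed from $m\times m$ matrices. For $\gamma_*$, note from (2.6) that the convex function $t\mapsto\xi_{\max}(tP+Q/t)$, $t>0$, has minimum $2/\cos\theta_*$, attained only at $t=(\gamma_*\hat\gamma_*)^{1/2}$.

## 3 Comparison of the σ and κ Measures

Our examples use pairs in mutually orthogonal planes. Let $n\ge2m$, and let $e_j$ be the coordinate vectors. Given numbers $p_i>r_i>0$, take the columns

$$s_i=r_i^{-1/2}e_{2i-1},\qquad y_i=r_i^{1/2}e_{2i-1}+(p_i-r_i)^{1/2}e_{2i}.$$

Then Assumption 2.1 holds, $S^TY=I$, $P=\operatorname{diag}(p_i)$, $Q=\operatorname{diag}(1/r_i)$, and

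$$\kappa(H(\gamma))=\max_i\frac{1-\gamma r_i}{\gamma r_i(1-\gamma p_i)}. \tag{3.1}$$

We use three families of such data:

| Family | $(p_1,r_1)$ | $(p_i,r_i)$ for $i\ge2$ | Parameters |
|---|---|---|---|
| A | $(1,\ \varepsilon^2)$ | $(2\varepsilon,\ \varepsilon)$ | $0<\varepsilon<1/2$ |
| B | $(2\varepsilon^2,\ \varepsilon^2)$ | $(1,\ \varepsilon)$ | $0<\varepsilon<1/2$, $m\ge2$ |
| C | $(K+1-N,\ K/N)$ | $(N,\ K/(K+1-N))$ | $1<N<(K+1)/2$, $m\ge2$ |

In families A and B, $\bar\gamma=1$. In family C, $P+KQ=(K+1)I$, and $p(z)$ ranges over an interval containing $(K+1)/2$. The product $p(z)q(z)$ is largest at that value, so Theorem 2.4 gives

$$\gamma_*=1/K,\qquad\hat\gamma_*=1,\qquad\kappa_*=K. \tag{3.2}$$

**Theorem 3.1.** *The $\sigma$-optimal matrix satisfies $\kappa(H(\gamma_\sigma))\le\rho_m\kappa_*$, where*

$$\rho_m=\begin{cases}2-1/m, & m\le5,\\ (m+1)^2/(4m), & m\ge5.\end{cases}$$

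*If $n\ge2m$, no smaller constant is valid for all data.*

*Proof.* The stated constant is the larger of the two expressions, since their difference is $(m-1)(m-5)/(4m)$ up to sign.

Write $\gamma=\gamma_\sigma$. Choose unit vectors $z_1,\dots,z_m$ that diagonalize both quadratic forms $I-\gamma P$ and $Q-\gamma I$, with $z_1$ attaining the maximum in (2.3). Then

$$(I-\gamma P)^{-1}=\sum_i\frac{z_iz_i^T}{1-\gamma p(z_i)},\qquad (Q-\gamma I)^{-1}=\sum_i\frac{z_iz_i^T}{q(z_i)-\gamma}.$$

Since $(I-\gamma Q^{-1})^{-1}=I+\gamma(Q-\gamma I)^{-1}$, equation (2.5) becomes

$$\sum_i\nu_i=m,\qquad \nu_i=\frac{\gamma p(z_i)}{1-\gamma p(z_i)}-\frac{\gamma}{q(z_i)-\gamma}>0. \tag{3.3}$$

Let $p=p(z_1)$ and $q=q(z_1)$. The function

$$\psi(x)=\frac{1-xp}{q-x}=p-\frac{pq-1}{q-x}$$

is positive and concave on $(0,\bar\gamma)$, and $\gamma\psi'(\gamma)=-\nu_1\psi(\gamma)$. By (2.3), $\kappa(H(\gamma))=1/(\gamma\psi(\gamma))$ and $\kappa_*\ge1/(\gamma_*\psi(\gamma_*))$. With $t=\gamma_*/\gamma$, concavity gives

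$$\frac{\kappa(H(\gamma))}{\kappa_*}\le t\,\big(1-\nu_1(t-1)\big). \tag{3.4}$$

If $t\le1$, then $\nu_1\le m$ bounds the right side by $t(1+m-mt)\le(m+1)^2/(4m)$.

If $t>1$, then $\gamma p(z_i)<1/t$, because $\gamma_*<\bar\gamma$. Hence $\nu_i<1/(t-1)$ for all $i$, and (3.3) gives $\nu_1(t-1)\ge m(t-1)-(m-1)$. The right side of (3.4) is therefore at most $\min\{t,\ mt(2-t)\}$. For $t\ge1$ the first entry increases and the second decreases, and they meet at the value $2-1/m$. This proves the bound.

For sharpness, let $\varepsilon\to0$. In family A, the left side of (2.5) tends to $\gamma/(1-\gamma)$, so $\gamma_\sigma\to m/(m+1)$. By (3.1), $\varepsilon^2\kappa(H(\gamma))\to1/(\gamma(1-\gamma))$ locally uniformly on $(0,1)$. Comparison with $\gamma=1/2$ gives the ratio $(m+1)^2/(4m)$ in the limit.

In family B, the left side of (2.5) tends to $(m-1)\gamma/(1-\gamma)$, so $\gamma_\sigma\to m/(2m-1)$. Now $\varepsilon^2\kappa(H(\gamma))\to1/\gamma$ locally uniformly on $(0,1)$. Therefore

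$$\limsup_{\varepsilon\to0}\varepsilon^2\kappa_*\le1, \tag{3.5}$$

and the ratio is at least $2-1/m$ in the limit. □

We turn to the effect of $H$ on the problem. For consistent $G$, the eigenvalues of $HG$ are real and positive, so $\kappa(HG)$ is defined. The *amplification* of $H\in\mathcal H$ is

$$a(H)=\sup\{\kappa(HG)/\kappa(G): G\text{ consistent}\}.$$

**Lemma 3.2.** *Let $H\in\mathcal H$. Let $h$ be the maximum of $v^THv$ over unit vectors with $S^Tv=0$, and let $b$ be the maximum of $u^TH^{-1}u$ over unit vectors with $Y^Tu=0$. For every consistent $G$,*

$$\xi_{\max}(HG)\le\max\{1,\ h\,\xi_{\max}(G)\},\qquad \frac1{\xi_{\min}(HG)}\le\max\Big\{1,\ \frac b{\xi_{\min}(G)}\Big\}.$$

*Proof.* We have $GHY=Y$ and $S^TGH=S^T$. Hence an eigenvector $v$ of $GH$ with eigenvalue $\xi\ne1$ satisfies $S^Tv=0$, and $\xi=v^THv/v^TG^{-1}v\le h\,\xi_{\max}(G)$. For the second bound, exchange $S$ with $Y$ and invert both matrices. □

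**Lemma 3.3.** *For $0<\gamma<\bar\gamma$, let $X=I-\gamma P$, $Z=I-\gamma Q^{-1}$ and $\omega(\gamma)=\xi_{\max}(X^{-1}Z)$. Then*

$$a(H(\gamma))\le\max\{\omega(\gamma),\ \bar\gamma/\gamma\},$$

*with equality if $n>2m$.*

*Proof.* Write $H=H(\gamma)$. By (2.2), $\Pi H\Pi=\gamma\Pi+\gamma^2\Pi YX^{-1}Y^T\Pi$. Together with (2.1), this gives

$$h=\gamma+\gamma^2\xi_{\max}\big(X^{-1}(P-Q^{-1})\big)=\gamma\,\omega(\gamma).$$

Lemma 2.2, applied to $G^{-1}$, gives $1<\bar\gamma\,\xi_{\max}(G)$. The upper bound follows from Lemma 3.2 and the inequality $\xi_{\min}(HG)\ge\gamma\,\xi_{\min}(G)$.

If $n>2m$, choose a unit vector $w$ orthogonal to the columns of $S$ and $Y$, so that $Hw=\gamma w$. The maximum $h$ is attained at a unit vector $v$ in the range of $\Pi Y$, and $v^Tw=0$. For $\delta>0$ and $\Lambda\ge0$, the matrix $YY^T+\delta\Pi+\Lambda vv^T$ is consistent and has $w$ as an eigenvector. Lower the eigenvalue of $w$ until it is the smallest one, and call the result $G$. Then $G$ is consistent and

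$$\frac{\kappa(HG)}{\kappa(G)}\ge\frac{\xi_{\max}(HG)}{\gamma\,\xi_{\max}(G)}\ge\frac{\max\{1,\ \Lambda h\}}{\gamma\,(1/\bar\gamma+\delta+\Lambda)}.$$

Letting $\Lambda\to\infty$ gives $\omega(\gamma)$. Taking $\Lambda=0$ and letting $\delta\to0$ gives $\bar\gamma/\gamma$. □

**Theorem 3.4.** *The $\sigma$-optimal matrix satisfies $a(H(\gamma_\sigma))\le m+1$. If $n>2m$, no smaller constant is valid for all data.*

*Proof.* Since $0\prec X\preceq Z\preceq I$, the eigenvalues of $X^{-1}Z$ are at least one. By (2.5),

$$\omega(\gamma_\sigma)-1\le\operatorname{tr}(X^{-1}Z-I)=\operatorname{tr}\big((X^{-1}-Z^{-1})Z\big)\le\operatorname{tr}(X^{-1}-Z^{-1})=m.$$

Also $\bar\gamma/\gamma_\sigma<2$ by Theorem 2.3, so Lemma 3.3 gives the bound. In family A,

$$\omega(\gamma_\sigma)\ge\frac{1-\gamma_\sigma\varepsilon^2}{1-\gamma_\sigma}\to m+1,$$

and sharpness follows from the equality case of Lemma 3.3. □

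No bound of this kind holds for the measure $\kappa$.

**Theorem 3.5.** *If $H$ is $\kappa$-optimal and $G$ is consistent, then $\kappa(HG)\le\kappa(G)^2$. If $m\ge2$ and $n\ge2m$, then for all $K>1$ and $\delta>0$ there are data and a consistent $G$ such that $\kappa(G)<K+\delta$, while*

$$\kappa(HG)>K^2-\delta\quad\text{for every }\kappa\text{-optimal }H\in\mathcal H.$$

*Proof.* Since $G^{-1}\in\mathcal H$, we have $\kappa(HG)\le\kappa_*\kappa(G)\le\kappa(G)^2$.

Take family C and let $H$ be $\kappa$-optimal. By Theorem 2.4 and (3.2), the matrix $E=(H-I/K)(I-H)$ is positive semidefinite. Moreover,

$$Y^TEY=(1+1/K)I-Q-P/K=0.$$

Thus $EY=0$, that is, $HS=(1+1/K)S-Y/K$. Each plane spanned by $s_i$ and $y_i$ is therefore invariant under $H$, with eigenvalues $1$ and $1/K$. The secant equation and the trace now determine the block $B_i$ of $H^{-1}$ on this plane. We compare it with a block $G_i$ having the same first column:

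$$B_i=\begin{pmatrix}r_i&c_i\\c_i&K+1-r_i\end{pmatrix},\qquad G_i=\begin{pmatrix}r_i&c_i\\c_i&r_i\end{pmatrix},\qquad c_i=\sqrt{r_i(p_i-r_i)}.$$

Let $G$ consist of the blocks $G_i$, with the identity on the remaining coordinates. As $N\to1$, we have $r_1\to K$, $r_i\to1$ for $i\ge2$, and $c_i\to0$. Hence $G$ is eventually consistent and $\kappa(G)\to K$. On the other hand,

$$B_1^{-1}G_1\to\operatorname{diag}(1,K),\qquad B_2^{-1}G_2\to\operatorname{diag}(1,1/K).$$

These two blocks of $HG$ do not depend on the choice of $H$, which completes the proof. □

## 4 The Exact Trade-off

We now prescribe the amplification and ask how well conditioned $H$ can be. We begin with SR1 matrices.

**Theorem 4.1.** *Let $\eta\ge2$ and*

$$\gamma_\eta=\min\Big\{\gamma_*,\ \frac{\eta-1}{\xi_{\max}(\eta P-Q^{-1})}\Big\}. \tag{4.1}$$

*Then, for every $m$,*

$$\kappa(H(\gamma_\eta))\le\frac{\eta}{\eta-1}\,\kappa_*,\qquad a(H(\gamma_\eta))\le\eta.$$

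*Conversely, let $m\ge2$, $n>2m$ and $\rho,\eta\ge1$. If all data admit some $\gamma\in(0,\bar\gamma)$ with $\kappa(H(\gamma))\le\rho\kappa_*$ and $a(H(\gamma))\le\eta$, then $\eta\ge2$ and $1/\rho+1/\eta\le1$.*

*Proof.* At $\gamma=\gamma_\eta$ we have $\eta X-Z=(\eta-1)I-\gamma(\eta P-Q^{-1})\succeq0$, so $\omega(\gamma_\eta)\le\eta$. The second entry in (4.1) exceeds $(1-1/\eta)\bar\gamma$, and $\bar\gamma/2<\gamma_*<\bar\gamma$. Therefore

$$\bar\gamma/\gamma_\eta<2,\qquad \gamma_*/\gamma_\eta\le\eta/(\eta-1).$$

Lemma 3.3 now bounds the amplification. Since $H(\gamma_\eta)\preceq H(\gamma_*)$, we also have $\kappa(H(\gamma_\eta))\le\hat\gamma_*/\gamma_\eta=\kappa_*\gamma_*/\gamma_\eta$.

For the converse, take family B, and let $\tau\in[0,1]$ be a limit point of the chosen scalings as $\varepsilon\to0$. By (3.1), $\varepsilon^2\kappa(H(\gamma))\ge1/\gamma$, so (3.5) gives $\tau\ge1/\rho$. The equality case of Lemma 3.3 gives

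$$\eta\ge\max\Big\{\frac{1-\gamma\varepsilon}{1-\gamma},\ \frac1\gamma\Big\}.$$

Hence $1-\tau\ge1/\eta$ and $\tau\ge1/\eta$. Both conclusions follow by addition. □

For $m=1$ we have $\omega(\gamma_*)=1+\sin\theta_*<2$, so (4.1) reduces to (1.3). The choice $\eta=2$ thus extends the memoryless scaling with both factors at most two, whatever the memory.

Corrections of rank $2m$ need the same storage, namely $S$ and $Y$. With them, the relative loss in $\kappa(H)$ tends to zero as $\kappa_*$ grows.

**Theorem 4.2.** *For every $\eta\ge1$ there is a matrix $H\in\mathcal H$, differing from a multiple of $I$ by a matrix of rank at most $2m$, such that*

$$a(H)\le\eta,\qquad \sqrt{\kappa(H)}\le\sqrt{\kappa_*}+\frac1{\sqrt\eta}. \tag{4.2}$$

*If $m\ge2$ and $n\ge2m$, the term $1/\sqrt\eta$ cannot be replaced by a smaller constant, even if every matrix in $\mathcal H$ is allowed.*

*Proof.* Put

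$$\mu=1/\hat\gamma_*,\quad L=1/\gamma_*,\quad t=\sqrt{\mu L},\quad t_1=t/\sqrt\eta,\quad t_2=t\sqrt\eta.$$

The proof of Theorem 2.4 gives $t=\|Yz_*\|/\|Sz_*\|$. Hence every consistent $G$ satisfies

$$\xi_{\min}(G)\le t\le\xi_{\max}(G). \tag{4.3}$$

*Step 1: parametrization.* Use an orthonormal basis whose first $m$ vectors span the range of $S$. The equation $BS=Y$ fixes the first block column of $B$. Its symmetric solutions are therefore

$$B(\Sigma)=\begin{pmatrix}R&RT^T\\TR&TRT^T+\Sigma\end{pmatrix},$$

where $R\succ0$ and $T$ are determined by the data, and $\Sigma$ is an arbitrary symmetric matrix.

If $\Sigma\succ0$, then $B(\Sigma)\succ0$ and the lower right block of its inverse is $\Sigma^{-1}$. The null space of $Y^T$ consists of the vectors $u=(-T^Tx,\,x)$, for which $u^TB(\Sigma)u=x^T\Sigma x$. Consequently, the inequalities

$$t_1I\preceq\Sigma\preceq t_2(I+TT^T) \tag{4.4}$$

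give $h\le1/t_1$ and $b\le t_2$ in Lemma 3.2. By (4.3), they imply $a(B(\Sigma)^{-1})\le t_2/t_1=\eta$.

The matrix $H(\gamma_*)^{-1}$ is of the form $B(\Sigma_*)$ and has its spectrum in $[\mu,L]$. It has no eigenvector in the range of $S$, so the spectrum of $R$ lies in $(\mu,L)$. For $\lambda$ outside this interval, the Schur complement of $R-\lambda I$ in $B(\Sigma)-\lambda I$ is $\Sigma-\Sigma_\lambda$, where

$$\Sigma_\lambda=\lambda I+\lambda\,TR(R-\lambda I)^{-1}T^T.$$

Thus, for $0<\lambda\le\mu$,

$$B(\Sigma)\succeq\lambda I\iff\Sigma\succeq\Sigma_\lambda,\qquad B(\Sigma)\preceq LI\iff\Sigma\preceq\Sigma_L. \tag{4.5}$$

*Step 2: reduction to scalar inequalities.* For $\mu<r<L$, let

$$\chi(r)=\frac{r^2}{(r-\mu)(L-r)},$$

and put $C=T\chi(R)^{1/2}$. Direct subtraction gives $\Sigma_L-\Sigma_\mu=(L-\mu)(I-CC^T)$. Since $\Sigma_\mu\preceq\Sigma_*\preceq\Sigma_L$, we conclude that $CC^T\preceq I$.

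For a number $\alpha$ and a real function $F$ on $(\mu,L)$, define

$$\Phi(\alpha,F)=\alpha(I-CC^T)+CF(R)C^T.$$

This map is linear, and it is nondecreasing in both arguments. All the matrices in (4.4) and (4.5) are of this form:

$$I=\Phi(1,1),\qquad I+TT^T=\Phi(1,\,1+1/\chi),\qquad\Sigma_\lambda=\Phi(\lambda,F_\lambda),$$

where

$$F_\lambda(r)=\lambda+\frac1{(1/\lambda-1/r)\,\chi(r)}.$$

The function $F_\lambda$ increases with $\lambda\in(0,\mu]$, and $F_\mu(r)=F_L(r)=\mu L/r$.

*Step 3: construction.* Define

$$F(r)=\min\Big\{\max\Big\{\frac{\mu L}r,\ t_1\Big\},\ t_2\Big(1+\frac1{\chi(r)}\Big)\Big\},\qquad\Sigma=\Phi(t,F),\qquad H=B(\Sigma)^{-1}.$$

Since $t_1\le t\le t_2$ and $t_1\le F\le t_2(1+1/\chi)$, condition (4.4) holds. Hence $H\in\mathcal H$ and $a(H)\le\eta$.

Next, $t\le L$ and $F\le F_L+t_1$, so $\Sigma\preceq\Sigma_L+t_1I$. By (4.5),

$$B(\Sigma)\preceq B(\Sigma_L)+t_1I\preceq(L+t_1)I.$$

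Define $\lambda$ by $1/\lambda=1/\mu+1/t_2$. Then $\lambda<\mu\le t$, so $F_\lambda\le F_\mu$. Also $1/\lambda-1/r\ge1/t_2$ and $\lambda\le t_2$, so $F_\lambda\le t_2(1+1/\chi)$. Therefore $F_\lambda\le F$ and $\Sigma_\lambda\preceq\Sigma$, and (4.5) gives $B(\Sigma)\succeq\lambda I$. We obtain

$$\kappa(H)\le(L+t_1)\Big(\frac1\mu+\frac1{t_2}\Big)=\Big(\sqrt{\kappa_*}+\frac1{\sqrt\eta}\Big)^2.$$

The vectors orthogonal to the columns of $S$ and $Y$ are those of the form $(0,x)$ with $T^Tx=0$. On them, $B(\Sigma)$ acts as $tI$. This proves the statement about the rank.

*Step 4: sharpness.* Take family C. All its pairs have the same angle $\theta$, with

$$\cos^2\theta=\frac K{N(K+1-N)}.$$

Let $H\in\mathcal H$ satisfy $a(H)\le\eta$. Choose a unit vector $v$ orthogonal to $s_1$ in the first plane, and a unit vector $u$ orthogonal to $y_2$ in the second plane. Put $h_0=v^THv$ and $b_0=u^TH^{-1}u$.

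Start from any block diagonal consistent matrix. Add $\Lambda vv^T$ to its first block, and add $\Lambda uu^T$ to the inverse of its second block. The resulting matrix $G$ is consistent, and $\kappa(G)/\Lambda^2\to1$ as $\Lambda\to\infty$. Since $G\succeq\Lambda vv^T$ and $G^{-1}\succeq\Lambda uu^T$, we have $\kappa(HG)\ge\Lambda^2h_0b_0$. Hence $h_0b_0\le\eta$.

The vectors $y_1$ and $v/\sqrt{h_0}$ are orthonormal in the inner product defined by $H$. Likewise, $s_2$ and $u/\sqrt{b_0}$ are orthonormal in the one defined by $H^{-1}$. Bessel's inequality gives

$$H^{-1}\succeq y_1y_1^T+vv^T/h_0,\qquad H\succeq s_2s_2^T+uu^T/b_0.$$

Taking Rayleigh quotients at $y_1$ and $s_2$, we find

$$\kappa(H)\ge\Big(p_1+\frac{\sin^2\theta}{h_0}\Big)\Big(\frac1{r_2}+\frac{\sin^2\theta}{b_0}\Big).$$

By the Cauchy–Schwarz inequality and (3.2),

$$\sqrt{\kappa(H)}\ge\sqrt{\frac{p_1}{r_2}}+\frac{\sin^2\theta}{\sqrt\eta}=\sqrt{\kappa_*}-\frac{N-1}{\sqrt K}+\frac{\sin^2\theta}{\sqrt\eta}.$$

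With $N=K^{1/4}$ and $K\to\infty$, the excess over $\sqrt{\kappa_*}$ in this bound tends to $1/\sqrt\eta$. □

**Remark 4.3.** No scaling of the block BFGS update satisfies (4.2) for all data when $m\ge2$ and $n\ge2m$. The update of $\beta I$, $\beta>0$, is $H^{-1}=YY^T+\beta\Pi$. In family C, its $i$th block has determinant $r_i\beta$ and a diagonal entry $p_i-r_i+\beta$. Hence

$$\kappa(H)\ge\frac{(p_1-r_1+\beta)(p_2-r_2+\beta)}{r_2\beta}\ge\frac{\big(\sqrt{p_1-r_1}+\sqrt{p_2-r_2}\big)^2}{r_2}.$$

For $N=K/5$ and $K\to\infty$, the last expression is $(36/25+o(1))\kappa_*$.

## 5 Convergence Results

We apply the bounds under the following assumption.

**Assumption 5.1.** The function $f$ is twice continuously differentiable, and its Hessian satisfies $M_1I\preceq G(x)\preceq M_2I$ for all $x$, where $M_1>0$.

At $x_k$, choose a matrix $S_k$ with $m$ independent columns and let $Y_k=G(x_k)S_k$. If $f$ is quadratic and the columns are earlier steps, then $Y_k$ consists of the usual gradient differences. Form $H_k$ from these data by one of the rules below, or set $H_k=I$ if Assumption 2.1 fails. Then take the step (1.2) with an exact line search.

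1. The $\sigma$-optimal matrix, for which we put $\rho=\rho_m$ and $\eta=m+1$.
2. The matrix of Theorem 4.1, with $\eta\ge2$ and $\rho=\eta/(\eta-1)$.
3. The matrix of Theorem 4.2, with $\eta\ge1$ and $\rho=4$.

We use the classical Kantorovich bound (see [12]). On a quadratic with Hessian $G$, an exact step along $-Hg$ multiplies the error in $f$ by at most

$$\Big(\frac{\kappa(HG)-1}{\kappa(HG)+1}\Big)^2.$$

For fixed $H$, this factor is attained at every step from a suitable starting point.

**Theorem 5.2.** *Let Assumption 5.1 hold, let $x^*$ be the minimizer, and put $\Delta_k=f(x_k)-f(x^*)$. For each of the three rules,*

$$\Delta_{k+1}\le\Big(1-\frac{M_1^2}{\rho M_2^2}\Big)\Delta_k.$$

*If the iteration does not terminate, then, with $K=\kappa(G(x^*))$,*

$$\limsup_{k\to\infty}\frac{\Delta_{k+1}}{\Delta_k}\le\Big(\frac{\eta K-1}{\eta K+1}\Big)^2. \tag{5.1}$$

*Proof.* The matrix $G(x_k)$ is consistent with the data, so

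$$\kappa(H_k)\le\rho M_2/M_1,\qquad \kappa(H_kG(x_k))\le\eta\,\kappa(G(x_k)).$$

These bounds also hold for $H_k=I$. The first statement follows from

$$\Delta_k-\Delta_{k+1}\ge\frac{(g_k^TH_kg_k)^2}{2M_2\|H_kg_k\|^2}\ge\frac{\|g_k\|^2}{2M_2\,\kappa(H_k)}\ge\frac{M_1\Delta_k}{M_2\,\kappa(H_k)}.$$

For (5.1), let $\varepsilon_k=\|x_k-x^*\|$, which tends to zero. Pass to a subsequence that realizes the upper limit and along which $(x_k-x^*)/\varepsilon_k\to e$ and $H_k/\|H_k\|\to H$. Then $H$ is positive definite, $\kappa(HG(x^*))\le\eta K$, and $g_k/\varepsilon_k\to G(x^*)e$.

The functions $(f(x^*+\varepsilon_kx)-f(x^*))/\varepsilon_k^2$ converge to $\frac12x^TG(x^*)x$ uniformly on bounded sets. Let $\lambda$ be the exact steplength for this quadratic at $e$ with the matrix $H$. The exact step at $x_k$ is at least as good as the step of length $\lambda/\|H_k\|$. Passing to the limit and applying the Kantorovich bound proves (5.1). □

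For the $\kappa$-optimal rule with $m\ge2$ and $n\ge2m$, no constant $\eta$ makes (5.1) valid for all problems and all choices of $S_k$. Indeed, take the quadratics of Theorem 3.5 and keep $S_k$ and $H_k$ fixed. The convergence factor then comes arbitrarily close to $((K^2-1)/(K^2+1))^2$.

## 6 Conclusion

The agreement of the measures $\sigma$ and $\kappa$ behind the memoryless SR1 scaling is special to one secant equation. With several equations satisfying Assumption 2.1, both measures are still minimized by SR1 matrices, but in general with different scalings. The $\sigma$-optimal matrix loses only factors that depend on the memory, whereas exact minimization of $\kappa$ can nearly square the condition number of the problem. Allowing $\sqrt{\kappa(H)}$ to exceed its minimum by one removes all amplification, and no smaller constant allowance suffices. These are worst-case statements. They do not cover gradient differences for which $S^TY$ is nonsymmetric, and the proposed matrices have not been tested numerically.
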